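# A Tight Loss–Backlog–Age Tradeoff for Smooth Resource Allocation Problems With Nonincreasing Queue-Averaging Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-layer schedulers can price resources with window averages of the queue lengths. The existing analysis gives a utility loss of order $1/Q$ at average backlog $Q$, and its bound worsens as the window grows. This paper finds the best loss over all nonnegative, nonincreasing windows of mean age at most $A$. Utility is accrued slot by slot, fading is independent across slots, and queue increments are bounded and nondegenerate. The dual function has a positive definite Hessian at a positive optimum. Under these conditions, the best loss is**

$$\Theta\!\left(\frac1{\sqrt{Q(Q+A)}}+\frac{\log Q}{Q^2}\right).$$

**A long window can therefore reduce delay. The bound is attained by placing a dominant weight on the newest sample and a slowly decaying tail behind it. In particular, a fixed linear filter of the queue lengths achieves loss $\varepsilon$ with backlog $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$, without knowing the optimal multipliers or dropping packets. No nonincreasing window removes the logarithm.**

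***Index Terms*—Cross-layer design, lower bounds, queue-state information, stochastic dual methods, utility–delay tradeoff.**

## I. INTRODUCTION

Wireless systems with random channels and traffic can learn the price of each resource from their queues. Accurate prices require small step sizes, and small step sizes lead to long queues. Earlier work on this conflict between the utility loss $\varepsilon$ and the average backlog $Q$ falls into two groups.

In the first group, prices are scaled queue lengths [2] or scaled window averages of them. The latter were studied for cellular networks by Marques, Lopez-Ramos, Giannakis, Ramos, and Caamaño [1]. For a rectangular window of fixed length $L$ and step size $\mu$, they obtained $\varepsilon=O(\mu)$ and $Q=O(1/\mu)$. Their loss bound increases with $L$, their simulations show no consistent trend in $L$, and they left the optimality–delay tradeoff open.

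In the second group, the pricing rule is changed to reduce delay. For smooth power–delay problems, Berry and Gallager [3] proved that $Q=\Omega(\varepsilon^{-1/2})$. Neely [4] extended this bound to multiuser downlinks and achieved $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ with a nonlinear rule. Place-holder bits [5] and a separate learning iteration [6] give $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ in general networks. For one Markovian queue with known parameters, Qu and Varma [7] obtained $\Theta(\varepsilon^{-1/2})$, and showed that two-level policies lose a factor $\sqrt{\log(1/\varepsilon)}$. Square-root backlogs have also been reported for momentum updates, with utility evaluated at the mean rates [8]. The regularity conditions vary among these works.

The present paper asks how far the first group can go if the window is chosen freely among nonincreasing ones. For per-slot utility, and under the smoothness and noise assumptions of Section II, the contributions are the following.

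1) A lower bound links the loss, the backlog, and the mean age of the window. It holds for every instance and for each queue separately, so it also limits delay priorities.
2) An explicit window matches the bound up to a constant, for every age and every sufficiently large backlog.
3) The smallest backlog in this class is $\Theta(\sqrt{\log(1/\varepsilon)/\varepsilon})$. This is of lower order than the multiqueue guarantees in [4]–[6], and the matching lower bound is strictly stronger than the square-root bounds in [3] and [4].

The proposed window is a leaky proportional–integral filter. Such control is classical in queue management [9], and the prices in [6] likewise add a small multiple of the queue to a slowly varying estimate. What is new is the tight stochastic tradeoff, including its dependence on the age of the window.

Sections II and III give the model and the main result. Section IV presents the two bounds, Section V discusses delay and implementation, and Section VI concludes. The longer proofs are in the appendices.¹

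¹*Notation:* $\|\cdot\|$ is the Euclidean norm, $[\cdot]^+$ is the entrywise positive part, and $\langle X\rangle:=\limsup_{N\to\infty}N^{-1}\sum_{n=0}^{N-1}\mathbb E X[n]$. Logarithms are natural. Positive constants $c$ and $C$ may change from line to line. They depend on the instance, but never on the windows, $Q$, or $A$.

## II. MODELING PRELIMINARIES

In the uplink of [1], an access point serves $M$ users over orthogonal channels whose gains $\mathbf h[n]$ are independent and identically distributed (i.i.d.) across slots. In each slot it selects channel assignments, powers, and mean flow rates $\bar a_m[n]$, the last from a compact interval of positive numbers. The utility of the slot is $u[n]=\sum_m U_m(\bar a_m[n])$, with $U_m$ concave.

Each average constraint has a queue. The net input of a data queue is arrivals minus scheduled service. The net input of a virtual power queue is power spent minus power budget. Stacking the $d$ net inputs in $\mathbf z[n]$ gives

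$$\mathbf q[n+1]=\big[\mathbf q[n]+\mathbf z[n]\big]^+=\mathbf q[n]+\mathbf z[n]+\mathbf y[n],\tag{1}$$

with $\mathbf q[n]=\mathbf 0$ for $n\le0$. The vector $\mathbf y[n]\ge\mathbf 0$ is the unused resource.

Given prices $\boldsymbol\lambda[n]$ and the channel, a fixed rule selects an allocation maximizing the conditional mean of $u-\boldsymbol\lambda[n]^T\mathbf z$. These are the flow-control, waterfilling, and winner-takes-all rules of [1]. Given the past, the law of $(u[n],\mathbf z[n])$ depends only on $\boldsymbol\lambda[n]$. The dual function

$$D(\boldsymbol\lambda):=\mathbb E_{\mathbf h}\max_{\text{allocations}}\mathbb E\big[u-\boldsymbol\lambda^T\mathbf z\mid \mathbf h\big],\qquad\boldsymbol\lambda\in\mathbb R^d,$$

is convex. At price $\boldsymbol\lambda$, the vector $\mathbf g:=-\mathbb E\mathbf z$ is a subgradient of $D$, and

$$\mathbb Eu=D(\boldsymbol\lambda)-\boldsymbol\lambda^T\mathbf g.\tag{2}$$

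Only this structure and the following assumptions will be used. Downlinks, and power minimization with fixed traffic rates, are thus covered whenever the assumptions hold.

- **(A1)** Under every allocation, $|u|\le B$ and $\|\mathbf z\|\le B$.
- **(A2)** $D$ has a minimizer $\boldsymbol\lambda^*$ with positive entries. Near $\boldsymbol\lambda^*$, it is twice continuously differentiable with a positive definite Hessian.
- **(A3)** For prices near $\boldsymbol\lambda^*$, every entry of $\mathbf z$ has variance at least $\sigma^2>0$.

Since $\mathbf g=\mathbf 0$ at $\boldsymbol\lambda^*$, weak duality and (2) show that the optimal utility is $P^*=D(\boldsymbol\lambda^*)$. No smoothness is required away from $\boldsymbol\lambda^*$. Assumption (A2) excludes polyhedral duals, for which much smaller delays are possible [5].

*Example:* Two users share one channel, with gains $(2,1)$ or $(1,2)$ equally likely. The rate is $\log(1+hp)$, the peak power is 4, and both power budgets are 1. Let $U_m=\log$ on $[0.1,2]$, and let arrivals be bounded and independent of the channel given their mean. The optimal rate and power prices are $\rho_m^*=2/\log5$ and $\pi_m^*=0.4\rho_m^*$. Near them the stronger user always wins, and

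$$D=\sum_{m=1}^2\Big(\frac{\rho_m}2\log\frac{2\rho_m}{\pi_m}-\frac{\rho_m}2+\frac{5\pi_m}4-\log\rho_m-1\Big).$$

Each Hessian block has positive diagonal and determinant $1/(2\rho_m\pi_m^2)$. Hence (A1)–(A3) hold.

## III. PROBLEM FORMULATION AND MAIN RESULT

A *window* for queue $i$ is a sequence $w_{i,0},w_{i,1},\ldots\ge0$ with a finite positive sum. It defines the price, the step size, and the *mean age* by

$$\lambda_i[n]=\sum_{j\ge0}w_{i,j}\,q_i[n-j],\qquad \mu_i=\sum_{j\ge0}w_{i,j},\qquad A_i=\frac1{\mu_i}\sum_{j\ge0}j\,w_{i,j}.\tag{3}$$

The window is *nonincreasing* if $w_{i,0}\ge w_{i,1}\ge\cdots$. Rectangular, triangular, and exponential windows are examples. The window-averaged prices of [1, Sec. IV-C] have $w_{i,j}=\mu/L$ for $j<L$, and mean age $(L-1)/2$.

The *loss* of a scheme is $\varepsilon:=\langle P^*-u\rangle$. This per-slot criterion is used in [5] and [6], and it is the quantity bounded in the proof of [1, Prop. 1]. The statement of that proposition instead evaluates utility at the average rates. By Jensen's inequality, the upper bounds below also hold for that criterion. The lower bounds are claimed only for the per-slot criterion.

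Let $\varepsilon^*(Q,A)$ be the infimum of the loss over nonincreasing windows that satisfy $\langle q_i\rangle\le Q$ and $A_i\le A$ for all $i$. Define

$$\Phi(Q,A):=\frac1{\sqrt{Q(Q+A)}}+\frac{\log Q}{Q^2}.$$

**Proposition 1:** *Under (A1)–(A3), there are constants $c,C,Q_0>0$ such that, for all $Q\ge Q_0$ and $A\ge0$,*

$$c\,\Phi(Q,A)\le\varepsilon^*(Q,A)\le C\,\Phi(Q,A).$$

*The upper bound is attained by one finite window common to all queues.*

Table I lists the resulting regimes. Age brings no improvement in order until it exceeds the backlog. From then on, multiplying the age by a factor divides the loss by the square root of that factor, until a floor is reached.

**TABLE I. Regimes of the tradeoff**

| Allowed mean age | Order of the best loss |
|---|---|
| $A\le Q$ | $1/Q$ |
| $Q\le A\le Q^3/\log^2Q$ | $1/\sqrt{QA}$ |
| $A\ge Q^3/\log^2Q$ | $(\log Q)/Q^2$ |

## IV. ORDER-OPTIMAL WINDOW DESIGN

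### A. Limit on the Performance of Any Window

**Proposition 2:** *Under (A1)–(A3), there are constants $c,Q_0>0$ with the following property. Suppose that all queues have finite average backlog, and that some queue $i$ has $\langle q_i\rangle\le Q$ and $A_i\le A$, where $Q\ge Q_0$.*

*i) If all windows are nonincreasing, then $\varepsilon\ge c\,\Phi(Q,A)$.*

*ii) For arbitrary nonnegative windows, $\varepsilon\ge c/(Q+A)$.*

Appendix B contains the proof, whose idea is as follows. A scheme with loss $\varepsilon$ has price errors and queue drifts of order $\sqrt\varepsilon$. For about $1/\varepsilon$ slots, its queues therefore move like free random walks. To keep this noise out of the prices, the latest $1/\varepsilon$ weights must sum to $O(\varepsilon)$. Yet all weights must sum to $\Omega(1/Q)$ for the price to reach $\lambda_i^*$. When $\varepsilon\ll1/Q$, a nonincreasing window can do both only if its age is $\Omega(1/(\varepsilon^2Q))$.

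The logarithmic term has the same origin. A window with so little recent weight cannot react in time to a run of small inputs that empties the queue.

### B. A Window That Attains the Limit

Choose $b>0$ and $\theta\in(0,1/2]$, and set $\gamma:=b\theta/(1-\theta)$. Let every queue use

$$w_0=b,\qquad w_j=b^2(1-\gamma)^{j-1}\ \ (1\le j<L),\qquad w_j=0\ \ (j\ge L).\tag{4}$$

**Proposition 3:** *Under (A1) and (A2), there are constants $b_0>0$ and $K_0,C_0\ge1$ with the following property. Suppose that*

$$b\le b_0,\qquad K_0\,b\log(1/b)\le\theta^2\le\tfrac14,\qquad 1+\frac6\gamma\log\frac1b\le L\le\infty.$$

*Then (4) is nonincreasing, its mean age is at most $1/(b\theta)$, and*

$$\varepsilon\le C_0b,\qquad\langle\|\mathbf q\|\rangle\le C_0\theta/b.$$

Appendix C contains the proof. The newest weight $b$ sets the loss, whereas the total weight, about $b/\theta$, sets the backlog. In [1], the single parameter $\mu$ sets both.

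*Proof of Proposition 1:* The lower bound is Proposition 2.

For the upper bound, first let $A\ge4Q$. Put

$$Q'=Q/C_0,\qquad b=\max\Big\{\frac1{\sqrt{AQ'}},\ \frac{2K_0\log Q'}{Q'^2}\Big\},\qquad\theta=bQ'.$$

For large $Q$, we have $b\le b_0$, $\theta\le1/2$, and $\theta^2/b\ge2K_0\log Q'\ge K_0\log(1/b)$. Proposition 3, with any admissible finite $L$, gives backlog at most $Q$, age at most $1/(b^2Q')\le A$, and loss at most $C\Phi(Q,A)$.

For $A<4Q$, the classical choice $\boldsymbol\lambda=\mu\mathbf q$ with $\mu\le1$ suffices. Summing $\|\mathbf q[n+1]\|^2\le\|\mathbf q[n]\|^2+2\mathbf q[n]^T\mathbf z[n]+B^2$ and using (2) gives $\langle D(\boldsymbol\lambda)-u\rangle\le\mu B^2/2$. Since $D\ge P^*$, the loss is at most $\mu B^2/2$. Since $D$ grows at least linearly (Lemma 1 in Appendix A), $\langle\|\mathbf q\|\rangle\le C/\mu$. Take $\mu=C/Q$. ∎

## V. DELAY ANALYSIS AND IMPLEMENTATION

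### A. Average Delay and Delay Priorities

By Little's law, the average delay of a flow has the same order as its backlog. Inverting Proposition 1 shows that the smallest backlog compatible with a small loss $\varepsilon$, and the smallest age that attains its order, are

$$Q=\Theta\Big(\sqrt{\log(1/\varepsilon)/\varepsilon}\Big),\qquad A=\Theta\Big(\varepsilon^{-3/2}\big/\sqrt{\log(1/\varepsilon)}\Big).$$

In [1], priorities are created through user-dependent step sizes. Proposition 2 allows the entire window to depend on the user, and restricts the backlog of only one queue. Consequently, with backlog targets $Q_1,\ldots,Q_M\ge Q_0$ and a common age limit $A$, the best loss has order $\Phi(\min_mQ_m,A)$. Relaxing the targets of the other users, or of the virtual queues, gains at most a constant factor.

### B. Signaling and Computation

For $L=\infty$, the window (4) needs one register per queue:

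$$\boldsymbol\lambda[n]=b\,\mathbf q[n]+\mathbf v[n],\qquad\mathbf v[n+1]=(1-\gamma)\mathbf v[n]+b^2\mathbf q[n],\qquad \mathbf v[0]=\mathbf 0.\tag{5}$$

The access point needs the current queue lengths and channels, as in the basic scheme of [1].

The choice $\theta^2=K_0b\log(1/b)$ depends on the instance only through an upper bound on $K_0$. Replacing $K_0$ by $\log\log(1/b)$ gives a choice that works on every instance satisfying (A1) and (A2) once $b$ is small. It increases the backlog bound by a factor $O(\sqrt{\log\log(1/b)})$.

## VI. CONCLUSION

For per-slot utility under (A1)–(A3), the tradeoff among loss, backlog, and mean age has been determined up to constants for nonincreasing windows. The $1/Q$ loss of [1] cannot be improved by any nonnegative window of age $O(Q)$, whereas a suitably shaped older window reduces it to $(\log Q)/Q^2$. The results concern long-run averages. Transient behavior, the exact order for nonmonotone windows with $A\gg Q$, and a converse for the utility of the average rates remain open.

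## APPENDIX A: DUAL FUNCTION AND LOSS DECOMPOSITION

Write $\boldsymbol\delta:=\boldsymbol\lambda-\boldsymbol\lambda^*$ and $F(\boldsymbol\delta):=D(\boldsymbol\lambda^*+\boldsymbol\delta)-P^*$, and regard $\mathbf g$ as a function of $\boldsymbol\delta$. The function $F$ is convex, nonnegative, and $B$-Lipschitz. Define

$$G(\mathbf e,\boldsymbol\delta):=F(\mathbf e)-F(\boldsymbol\delta)-\mathbf g(\boldsymbol\delta)^T(\mathbf e-\boldsymbol\delta)\ge0.$$

Fix $r\in(0,1]$ such that the local conditions in (A2), and in (A3) when it is assumed, hold for $\|\boldsymbol\delta\|\le2r$. The noise $\boldsymbol\xi[n]:=\mathbf z[n]+\mathbf g(\boldsymbol\delta[n])$ is a martingale difference with norm at most $2B$.

**Lemma 1:** *For all $\boldsymbol\delta$ and all $\|\mathbf e\|\le r$,*

$$F(\boldsymbol\delta)\ge c\min\{\|\boldsymbol\delta\|^2,\|\boldsymbol\delta\|\},\qquad\|\mathbf g(\boldsymbol\delta)\|\le C\min\{\|\boldsymbol\delta\|,1\},$$

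$$G(\mathbf e,\boldsymbol\delta)\ge c\min\{\|\boldsymbol\delta-\mathbf e\|^2,1\},\qquad G(\mathbf 0,\boldsymbol\delta)\le C\|\boldsymbol\delta\|^2.$$

*Proof:* The first two bounds hold near zero by (A2). They extend to all $\boldsymbol\delta$ by convexity along rays and by $\|\mathbf g\|\le B$, respectively.

The function $G(\cdot,\boldsymbol\delta)$ is convex, nonnegative, and zero at $\boldsymbol\delta$. It is therefore nonincreasing along the segment from $\mathbf e$ to $\boldsymbol\delta$. On the initial part of that segment, of length $\ell=\min\{\|\boldsymbol\delta-\mathbf e\|,r\}$, it is also strongly convex, so it drops by at least $c\ell^2$. This proves the third bound.

Finally, $G(\mathbf 0,\boldsymbol\delta)\le\mathbf g^T\boldsymbol\delta\le C\|\boldsymbol\delta\|^2$. ∎

**Lemma 2:** *If all average backlogs are finite, then* $\varepsilon=\langle G(\mathbf 0,\boldsymbol\delta)+\boldsymbol\lambda^{*T}\mathbf y\rangle$.

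*Proof:* By (2), the conditional mean of $P^*-u[n]$ is $G(\mathbf 0,\boldsymbol\delta[n])+\boldsymbol\lambda^{*T}\mathbf g[n]$. By (1),

$$\sum_{n<N}\mathbb E\mathbf g[n]=\sum_{n<N}\mathbb E\mathbf y[n]-\mathbb E\mathbf q[N].$$

Each $\mathbb Eq_i[n]$ starts at zero and changes by at most $B$ per slot. Thus $(\mathbb Eq_i[N])^2/(2B)\le\sum_{n\le N}\mathbb Eq_i[n]=O(N)$, and $\mathbb E\mathbf q[N]/N\to\mathbf 0$. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

It suffices to prove the bounds for every number $\epsilon>\varepsilon$. Put $J:=\lfloor\kappa/\epsilon\rfloor$, where $\kappa\in(0,1)$ is a small constant chosen below. Until the last line of this appendix, the constants $c$ and $C$ do not depend on $\kappa$.

We may assume that $\epsilon$ is smaller than any needed constant, since the bounds are trivial otherwise. In particular, $J\ge2$ and $\epsilon\ge\kappa/(2J)$. The task is to bound $J$ from above.

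Choose $n$ uniformly from $\{0,\ldots,N-1\}$, independently of the system, and relabel slot $n+l$ as slot $l$. Let $\mathcal F_l$ contain $n$ and the history before slot $l$, and set $\phi_l:=\min\{\|\boldsymbol\delta[l]\|,1\}$. For large $N$, Lemmas 1 and 2 give

$$\mathbb E\phi_l^2+\mathbb E\|\mathbf y[l]\|\le C\epsilon\quad(0\le l\le J),\qquad\mathbb Eq_i[0]\le2Q,\qquad\mathbb E\lambda_i[0]\le2\mu_iQ.\tag{6}$$

The last inequality follows by summing (3) over time. Also $\|\mathbf g[l]\|\le C\phi_l$, and

$$T:=\sum_{l=0}^{J-1}\big(\phi_l+\|\mathbf y[l]\|\big)\quad\text{satisfies}\quad\mathbb ET\le CJ\sqrt\epsilon\le C\sqrt{\kappa J}.\tag{7}$$

Let $\Gamma_{i,k}:=\sum_{j<k}w_{i,j}$.

**Lemma 3:** *For small enough $\kappa$, every queue $i'$ with $\Gamma_{i',\lceil J/2\rceil}\ge\Gamma_{i',J}/2$ satisfies $J\,\Gamma_{i',J}\le C\sqrt\kappa$.*

*Proof:* Drop the index $i'$, and put $s:=\Gamma_J\sqrt J$, which may be assumed positive. By (1) and (3),

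$$\delta[J]=P+\sum_{l<J}\Gamma_{J-l}\big(\xi[l]-g[l]+y[l]\big),$$

where $P$ is $\mathcal F_0$-measurable.

Let $\tilde\xi[l]=\xi[l]$ if $\|\boldsymbol\delta[l]\|\le r$. Otherwise, let $\tilde\xi[l]$ be an independent fair sign multiplied by $\sigma$. These are bounded martingale differences with conditional variance at least $\sigma^2$, and $|\tilde\xi[l]-\xi[l]|\le C\phi_l$. Hence, with $X:=\sum_{l<J}\Gamma_{J-l}\tilde\xi[l]$,

$$|\delta[J]-P-X|\le C\,\Gamma_JT.\tag{8}$$

At least $J/2$ coefficients of $X$ are at least $\Gamma_J/2$. Conditionally on $\mathcal F_0$, the variable $X$ therefore has mean zero and variance at least $\sigma^2s^2/8$. By Burkholder's inequality, its conditional fourth moment is at most $Cs^4$. For $Y:=(P+X)^2$, it follows that

$$\mathbb E[Y\mid\mathcal F_0]\ge P^2+\sigma^2s^2/8,\qquad\mathbb E[Y^2\mid\mathcal F_0]\le C(P^2+s^2)^2.$$

Apply the Paley–Zygmund inequality, $\Pr(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$, conditionally on $\mathcal F_0$. It gives $\Pr(|P+X|\ge\sigma s/4)\ge p_0$ for a constant $p_0>0$.

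By (7) and Markov's inequality, the right side of (8) exceeds $\sigma s/8$ with probability at most $C\sqrt\kappa\le p_0/2$. Thus $\Pr(|\delta[J]|\ge\sigma s/8)\ge p_0/2$, and (6) gives $\min\{\sigma^2s^2/64,1\}\le C\epsilon$. As $\epsilon$ is small, $s\le C\sqrt\epsilon$. Finally, $J\Gamma_J=s\sqrt J\le C\sqrt\kappa$. ∎

### 1) The term that depends on the age

By (6), $\lambda_i[0]\ge\lambda_i^*/2$ with probability at least $1/2$. Hence $\mu_i\ge c/Q$. For $k:=\lfloor2A\rfloor+1$, Markov's inequality applied to the normalized weights gives $\Gamma_{i,k}\ge\mu_i/2$.

Suppose that the window is nonincreasing. Then $\Gamma_{i,l}/l$ is nonincreasing in $l$, so Lemma 3 applies, and

$$\frac CJ\ge\Gamma_{i,J}\ge\frac{\mu_i}2\min\Big\{1,\frac Jk\Big\}\ge\frac cQ\min\Big\{1,\frac J{2A+1}\Big\}.$$

Therefore

$$J\le C\sqrt{Q(Q+A)}.\tag{9}$$

For an arbitrary nonnegative window, either $J<4A+2$ or $\lceil J/2\rceil\ge k$. In the second case, $\Gamma_{i,\lceil J/2\rceil}\ge\mu_i/2\ge\Gamma_{i,J}/2$, and Lemma 3 gives $J\le C/\mu_i\le CQ$. Thus $J\le C(Q+A)$, which proves part ii).

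### 2) The logarithmic term

Let all windows be nonincreasing. We show that

$$J\le CQ^2/\log Q.\tag{10}$$

Assume $J\ge Q^2/\log Q$, since otherwise there is nothing to prove.

*Weak reaction of the prices.* Let $\phi_l^\circ$ be the value that $\phi_l$ would have if all queues stayed at $\mathbf q[0]$ from slot 0 onward. It is $\mathcal F_0$-measurable. Put $S:=\max_{0\le l\le J}\|\mathbf q[l]-\mathbf q[0]\|$.

For $l<J$, the actual and frozen prices of queue $i'$ differ by at most $\Gamma_{i',J}S$. Lemma 3 applies to every queue, so on every path

$$\Big|\sum_{l<J}\phi_l-\sum_{l<J}\phi_l^\circ\Big|\le C\sqrt\kappa\,S.\tag{11}$$

By (1), (7), and Doob's $L^2$ inequality, $\mathbb ES\le C\sqrt J$. Hence $\mathbb E\sum_{l<J}\phi_l^\circ\le C\sqrt J$. For a suitable constant $C_1$, the event

$$\mathcal E_0:=\Big\{q_i[0]\le8Q,\ \sum_{l<J}\phi^\circ_l\le C_1\sqrt J\Big\}\in\mathcal F_0$$

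has probability at least $1/2$.

*Change of measure.* For $0<t\le1/(2B)$, let $\widetilde\Pr$ have density $\Lambda:=\prod_{l<J}(1-t\xi_i[l])$ with respect to the original law. The two laws agree on $\mathcal F_0$, and $\mathbb E\Lambda^2\le\exp(4B^2Jt^2)$.

Under $\widetilde\Pr$, the conditional mean of $\boldsymbol\xi[l]$ is $\boldsymbol\nu[l]:=-t\,\mathbb E[\xi_i[l]\boldsymbol\xi[l]\mid\mathcal F_l]$. We have

$$\|\boldsymbol\nu[l]\|\le Ct,\qquad\nu_i[l]\le-t\sigma^2+C\phi_l.$$

The second bound follows from (A3) if $\|\boldsymbol\delta[l]\|\le r$, and from $\nu_i[l]\le0$ and $\phi_l\ge r$ otherwise. By Doob's inequality under $\widetilde\Pr$, there is a constant $C_2$ such that

$$\mathcal E:=\mathcal E_0\cap\Big\{\max_{k\le J}\Big\|\sum_{l<k}(\boldsymbol\xi[l]-\boldsymbol\nu[l])\Big\|\le C_2\sqrt J\Big\}$$

satisfies $\widetilde\Pr(\mathcal E)\ge1/4$.

*Unused resource on $\mathcal E$.* By (1), the displacement of each queue is at most twice the largest absolute partial sum of its net inputs. Write $\mathbf z=-\mathbf g+\boldsymbol\nu+(\boldsymbol\xi-\boldsymbol\nu)$. On $\mathcal E$, (11) gives

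$$S\le C\Big(\sum_{l<J}\phi_l+Jt+\sqrt J\Big)\le C(Jt+\sqrt J)+C\sqrt\kappa\,S.$$

For small $\kappa$, this yields $S\le C(Jt+\sqrt J)$, and then $\sum_{l<J}\phi_l\le C\sqrt J+C\sqrt\kappa\,Jt$. Reducing $\kappa$ once more, we obtain on $\mathcal E$

$$\sum_{l<J}z_i[l]\le-Jt\sigma^2+C\sum_{l<J}\phi_l+C_2\sqrt J\le-\tfrac12Jt\sigma^2+C_3\sqrt J,$$

with $C_3$ independent of $t$.

Choose $t=2(9Q+C_3\sqrt J)/(\sigma^2J)$. This is at most $1/(2B)$ for large $Q$, because $J\ge Q^2/\log Q$. On $\mathcal E$, the total net input of queue $i$ is at most $-9Q$ while its initial length is at most $8Q$. Hence $\sum_{l<J}y_i[l]\ge Q$.

The Cauchy–Schwarz inequality gives

$$\Pr(\mathcal E)\ge\widetilde\Pr(\mathcal E)^2/\mathbb E\Lambda^2\ge c\exp(-CQ^2/J).$$

Combining this with (6),

$$C\ge C\epsilon J\ge\mathbb E\sum_{l<J}y_i[l]\ge cQ\exp(-CQ^2/J).$$

For large $Q$, this implies (10). With $\kappa$ now fixed, (9), (10), and $\epsilon\ge\kappa/(2J)$ prove part i). ∎

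## APPENDIX C: PROOF OF PROPOSITION 3

Throughout, $b_0$ is small enough that $\theta\ge\sqrt b$. Note that $b\theta\le\gamma\le2b\theta\le b$.

The window is nonincreasing because $b^2\le b$. For $L=\infty$, its normalized weights are a mixture of age zero and a geometric age of mean $1/\gamma$. Truncation only lowers the mean age, which is thus at most $1/(b\theta)$.

For any $L$, define $\mathbf v[n]$ by the recursion in (5), and set

$$\mathbf x[n]:=b\,\mathbf q[n]-\theta\boldsymbol\lambda^*,\qquad\mathbf e[n]:=\mathbf v[n]-(1-\theta)\boldsymbol\lambda^*.$$

Dropping the time index and marking the next slot with a prime,

$$\mathbf x'=\mathbf x+b(\mathbf z+\mathbf y),\qquad\mathbf e'=(1-\gamma)\mathbf e+b\mathbf x,\qquad\boldsymbol\delta=\mathbf e+\mathbf x-\boldsymbol\Delta.\tag{12}$$

Here $\|\mathbf z+\mathbf y\|\le B$. The truncation error is $\boldsymbol\Delta[n]=(1-\gamma)^{L-1}\mathbf v[n-L+1]$, and it is zero if $L=\infty$.

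The vector $\mathbf v$ is a weighted sum of queue lengths with total weight $b^2/\gamma\le1$, so it moves by at most $B$ per slot. For $k=L-1$, we have $\exp(-\gamma k/2)\le b^3$ and $k\exp(-\gamma k/2)\le1/\gamma\le b^{-2}$. Therefore

$$\|\boldsymbol\Delta\|\le\exp(-\gamma k)\,(\|\mathbf v\|+Bk)\le Cb\,(1+\|\mathbf e\|).\tag{13}$$

### 1) A Lyapunov function

We start from the energy $V:=F(\mathbf e)+\|\mathbf x\|^2/2$. The convexity step below is familiar from the analysis of accelerated gradient methods [10]. Adding a small cross term is a standard device for damped second-order systems [11]. Here the cross term must be truncated at the scale $\theta$, so that reflection at empty queues does not increase the Lyapunov function.

Let $\Pi(\mathbf e):=s\mathbf e$, with $s:=\min\{1,\theta/\|\mathbf e\|\}$, be the projection onto the ball of radius $\theta$. Its local Lipschitz constant at $\mathbf e$ is at most $s$. Let $\omega(\mathbf x):=\mathbf x\min\{1,[3-\|\mathbf x\|]^+\}$. This map is bounded and Lipschitz, equals $\mathbf x$ for $\|\mathbf x\|\le2$, and vanishes for $\|\mathbf x\|\ge3$. Define

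$$H:=\omega(\mathbf x)^T\Pi(\mathbf e),\qquad\Psi:=V+\eta H.$$

By Lemma 1, $|H|\le\|\mathbf x\|\min\{\|\mathbf e\|,1\}\le CV$. Hence $V/2\le\Psi\le2V$ for a small constant $\eta>0$.

**Lemma 4:** *For small enough $\eta$ and $b_0$,*

$$\Psi'\le\Psi-c_4b\min\{\Psi,\theta^2\}+C_4b^2+\zeta,\tag{14}$$

*where $\zeta$ has conditional mean zero and $|\zeta|\le C_4b\sqrt\Psi$.*

*Proof:* If $y_i>0$, then $q_i'=0$ and $x_i'=-\theta\lambda_i^*$. Expanding $\|\mathbf x+b\mathbf z\|^2=\|\mathbf x'-b\mathbf y\|^2$ gives

$$\tfrac12\|\mathbf x'\|^2\le\tfrac12\|\mathbf x\|^2-b\,\mathbf g^T\mathbf x+b\,\boldsymbol\xi^T\mathbf x-b\theta\boldsymbol\lambda^{*T}\mathbf y+\tfrac12b^2B^2.$$

By (12), $\mathbf e'$ is a convex combination of $\mathbf e$, $\mathbf e+\mathbf x$, and $\mathbf 0$. Thus

$$F(\mathbf e')\le(1-\gamma-b)F(\mathbf e)+bF(\mathbf e+\mathbf x).$$

With $G:=G(\mathbf e,\boldsymbol\delta)$, the Lipschitz property of $F$ gives

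$$F(\mathbf e)-F(\mathbf e+\mathbf x)+\mathbf g^T\mathbf x\ge G-2B\|\boldsymbol\Delta\|.$$

By (13) and Lemma 1, $2Bb\|\boldsymbol\Delta\|\le Cb^2(1+F(\mathbf e))$. Moreover, $Cb^2\le b\theta/2$ for small $b_0$. Combining these inequalities,

$$V'-V\le-\tfrac12b\theta F(\mathbf e)-bG-b\theta\boldsymbol\lambda^{*T}\mathbf y+b\,\boldsymbol\xi^T\mathbf x+Cb^2.\tag{15}$$

Lemma 1 and (13) also give

$$G\ge c\min\{\|\mathbf x\|^2,1\}-Cb\qquad\text{if }\|\mathbf e\|\le r.\tag{16}$$

It remains to bound

$$H'-H=\big(\omega(\mathbf x')-\omega(\mathbf x)\big)^T\Pi(\mathbf e)+\omega(\mathbf x')^T\big(\Pi(\mathbf e')-\Pi(\mathbf e)\big).\tag{17}$$

Take $b_0\le1/B$. If $\|\mathbf x\|>4$, then $H=H'=0$. We may therefore assume $\|\mathbf x\|\le4$ when bounding (17).

*Case 1: $\|\mathbf e\|\le r$ and $\|\mathbf x\|\le1$.* Here $\omega$ is the identity at both $\mathbf x$ and $\mathbf x'$. Convexity gives $\mathbf g^T\boldsymbol\delta\ge F(\boldsymbol\delta)$, and hence $\mathbf g^T\mathbf e\ge F(\mathbf e)-G$. The first term of (17) is thus at most

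$$-bsF(\mathbf e)+bG+b\,\boldsymbol\xi^T\Pi(\mathbf e)+b\theta\|\mathbf y\|.$$

Since $\|\mathbf e\|^2\le CF(\mathbf e)$, the second term is at most

$$(\|\mathbf x\|+bB)(b\|\mathbf x\|+2b\theta\|\mathbf e\|)\le2b\|\mathbf x\|^2+Cb\theta F(\mathbf e)+Cb^2.$$

Multiply by $\eta$ and add (15). For small $\eta$, the negative terms of (15) absorb the terms in $G$, $\mathbf y$, and $\theta F(\mathbf e)$. By (16), they also absorb the term in $\|\mathbf x\|^2$. This leaves

$$\Psi'-\Psi\le-cb\big(\|\mathbf x\|^2+sF(\mathbf e)\big)+Cb^2+b\,\boldsymbol\xi^T\big(\mathbf x+\eta\Pi(\mathbf e)\big).$$

If $\|\mathbf e\|\le\theta$, then $s=1$. Otherwise, $sF(\mathbf e)\ge c\theta\|\mathbf e\|\ge c\theta^2$. In both situations, $\|\mathbf x\|^2+sF(\mathbf e)\ge c\min\{\Psi,\theta^2\}$. Also $\|\mathbf x+\eta\Pi(\mathbf e)\|\le C\sqrt\Psi$, so (14) holds.

*Case 2: $\|\mathbf e\|\le r$ and $\|\mathbf x\|>1$.* Equations (12) and (17) give $|H'-H|\le Cb$. By (16), $bG\ge cb-Cb^2$. For small $\eta$, (15) then gives (14) with $\zeta=b\,\boldsymbol\xi^T\mathbf x$.

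*Case 3: $\|\mathbf e\|>r$.* The first term of (17) is at most $Cb\theta$. For the second, $\|\mathbf e'-\mathbf e\|\le Cb\|\mathbf e\|\le\|\mathbf e\|/2$. Along the segment from $\mathbf e$ to $\mathbf e'$, the Lipschitz constant of $\Pi$ is therefore at most $2\theta/\|\mathbf e\|$. Hence $|H'-H|\le Cb\theta$. By Lemma 1, $b\theta F(\mathbf e)/2\ge cb\theta$. For small $\eta$, (15) again gives (14) with $\zeta=b\,\boldsymbol\xi^T\mathbf x$. ∎

### 2) Moment bounds

The next step is a drift argument in the spirit of [12], with powers in place of exponentials.

**Lemma 5:** *There is a constant $K_1\ge1$ such that $\langle\Psi^k\rangle\le2(K_1kb)^k$ for every integer $k\ge1$ with $K_1kb\le\theta^2$.*

*Proof:* Put $\tau:=K_1kb$, so that $b\le\tau\le\theta^2\le1$. Let $\bar\Psi:=\max\{\Psi,\tau\}$ and

$$Z:=-c_4b\tau\,\mathbb 1_{\{\Psi\ge\tau\}}+C_4b^2+\zeta.$$

By (14), $0\le\Psi'\le\Psi+Z$. With a constant $C$ independent of $K_1$,

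$$|Z|\le Cb\sqrt{\bar\Psi}\le\frac{C\sqrt\tau}{K_1k}\,\bar\Psi.$$

For large $K_1$, this gives $|Z|\le\bar\Psi/k$, and so $(\Psi+|Z|)^{k-1}\le3\bar\Psi^{k-1}$. Taylor's theorem yields

$$\mathbb E\big[\Psi'^{\,k+1}\mid\text{past}\big]-\Psi^{k+1}\le(k+1)\big(-c_4b\tau\,\Psi^k\mathbb 1_{\{\Psi\ge\tau\}}+C_5kb^2\,\bar\Psi^k\big),$$

where $C_5$ does not depend on $K_1$.

Since $kb^2=b\tau/K_1$, choosing $K_1\ge2C_5/c_4$ bounds the right side by

$$\tfrac12(k+1)c_4b\tau\,\big(2\tau^k-\Psi^k\big).$$

For each fixed $n$, the variable $\Psi[n]$ is bounded and nonnegative. Taking expectations, summing over $n<N$, and dividing by $N$ proves the claim. ∎

### 3) Backlog and loss

If $\mathbf y[n]\ne\mathbf 0$, then $x_i[n+1]=-\theta\lambda_i^*$ for some $i$. Consequently, $\Psi[n+1]\ge c_6\theta^2$ for a constant $c_6\in(0,1]$.

Take $k=\lceil\log(1/b)\rceil\ge2$, and choose $K_0$ large enough that $K_1kb\le c_6\theta^2/3$. Lemma 5 and Markov's inequality give

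$$\langle\|\mathbf y\|\rangle\le B\,\langle\mathbb 1_{\{\Psi\ge c_6\theta^2\}}\rangle\le2B\,3^{-k}\le2Bb.\tag{18}$$

Lemma 5 with exponents 1 and 2 gives $\langle\Psi+\Psi^2\rangle\le Cb$. Hence $\langle\|\mathbf x\|\rangle\le C\sqrt b\le C\theta$, and

$$\langle\|\mathbf q\|\rangle\le\big(\theta\|\boldsymbol\lambda^*\|+\langle\|\mathbf x\|\rangle\big)/b\le C\theta/b.$$

Finally, Lemma 1, (12), and (13) give

$$G(\mathbf 0,\boldsymbol\delta)\le C\|\boldsymbol\delta\|^2\le C(\Psi+\Psi^2+b^2).$$

Substituting this bound and (18) into Lemma 2 shows that $\varepsilon\le Cb$. ∎
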